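# A Square-Root Law for Max-Plus Dynamic Programming in Mobility-Aware D2D Caching with Bounded File Sizes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang, Zhang, Song and Letaief compute the optimal mobility-aware caching placement for $N$ users with caches of $C$ segments by a dynamic programming (DP) algorithm with $(C+1)^N$ states per stage. We determine how far this approach can be improved when each file has a bounded number of segments. Reordering the files reduces the number of states to $(O(\sqrt C))^N$, and a second ordering makes it independent of $C$. Our main result is an unconditional lower bound for every program that computes the exact optimum from the file popularities by maxima and positively weighted sums of affine functions. It holds even if the program is designed for one network and knows the popularities in advance to any accuracy. The optimal worst-case size of such programs is $C^{(1/2+o(1))N}$ when $C\to\infty$ and $\log C=o(N)$. It is $2^{\Theta(N^2)}$ when $2^{\Omega(N)}\le C\le 2^{N^2}$. The hard networks use symmetric Poisson contacts, one-segment files and a common request distribution.

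## I. Introduction

In a device-to-device (D2D) caching network, a user collects coded segments of a requested file from the devices it meets before a deadline. Wang *et al.* [1] formulated the problem of maximizing the resulting data offloading ratio. They proposed a greedy approximation, and an exact DP algorithm to benchmark it. For $F$ files of at most $K$ segments, their DP makes $O(F(CK+C+1)^N)$ table updates. Large caches therefore put the benchmark out of reach even for a few users.

One might expect a much smaller recursion to exist. The objective is submodular, the contact rates are symmetric, and files of equal size differ only in one number, their popularity. The DP of [1] uses none of these facts. We show that, for bounded $K$ and a wide range of cache sizes, its exponent can be halved, and that no max-plus recursion can do better.

### A. Related Works

Caching placement is NP-hard already in static networks [2], and later studies of mobility have mainly developed approximations and heuristics [3], [4]. The closest exact algorithm is that of Ganian, Mc Inerney and Tsigkari [5] for whole files in static networks. It also keeps all $(C+1)^N$ capacity vectors. Block-structured integer programming [6] can replace the dependence on $C$ by a factor $(NK)^{O(N^2)}$, using methods that branch on the data. See [7] for recent progress on integer programs with few constraints.

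Optimality of DP over capacity vectors has been studied for multicoloring [8] and for bin packing and scheduling [9]. Those bounds assume the Exponential Time Hypothesis or its strong form, and refutations of that hypothesis were announced in 2026 (see [10]). We use no complexity assumption.

Unconditional lower bounds for DP go back to Jerrum and Snir [11]; see also [12]. Related models with real coefficients were studied by Hrubeš and Yehudayoff [13] and by Hertrich and Loho [14]. We know of no such bound for caching placement.

We borrow several tools. Randomizing the order or grouping of items to shrink a DP table is known from knapsack algorithms [15], [16]. Our second ordering is the van der Corput sequence. Lemma 4 adapts the classical balanced-decomposition argument for monotone circuits [12], and Lemma 5 uses a Halász-type inequality in the form given by Ferber, Jain and Zhao [17].

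### B. Contributions

- We give two exact algorithms. For fixed $K$, a randomized one makes $F\,(O(\sqrt C))^N$ table updates, and a deterministic one makes $F^2\,2^{O(N^2)}$.
- We construct contact networks whose optimal placements correspond to the binary solutions of a linear system with almost $N$ equations. The rates combine a community structure with a product-form perturbation.
- We prove that every exact max-plus program for some such network has size at least $C^{(1/2-o(1))N}$, provided that $C\to\infty$ and $\log C=o(N)$. For $C\ge2^{\Omega(N)}$ the bound is $2^{\Omega(N^2)}$.

The lower bound does not apply to approximation algorithms, or to algorithms that branch on or subtract intermediate values.

### C. Organization

Section II describes the caching problem and the class of programs. Section III gives the algorithms, and Section IV proves the lower bound. Section V concludes. The longer proofs are in the Appendix.

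## II. System Model and Problem Formulation

We write $[k]=\{1,\dots,k\}$, and $\log$ has base 2.

### A. Mobility and File Delivery Model

We use the model of [1]. Within the deadline $T^d$, users $i\ne j$ meet $M_{i,j}=M_{j,i}$ times. These counts are independent Poisson variables with means $\lambda_{i,j}T^d$. One contact carries at most $B_{i,j}$ segments from $j$ to $i$.

File $f\in[F]$ is requested with probability $p_f$ and can be decoded from any $K_f\le K$ coded segments. All cached segments are distinct. If user $j$ stores $x_j$ segments of file $f$, the expected fraction of the file that is offloaded is

$$
u_f(x)=\frac1{NK_f}\sum_{i=1}^N\mathbb E\min\Big\{K_f,\ x_i+\sum_{j\ne i}\min(B_{i,j}M_{i,j},x_j)\Big\}.
$$

This function depends on $f$ only through $K_f$.

### B. Problem Formulation

The optimal data offloading ratio is

$$
E^\star(p)=\max\Big\{\sum_f p_fu_f(x_f):\ x_f\in\{0,\dots,K_f\}^N,\ \sum_f x_f\le C\mathbf 1\Big\}. \tag{1}
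$$

We assume $\sum_fK_f\ge C$, since otherwise every user stores the library. By monotonicity, some optimal placement is *full*, meaning that $\sum_fx_f=C\mathbf 1$. We call $p$ *sorted* if $p_1\ge\dots\ge p_F$. As in [1], arithmetic on real numbers has unit cost.

### C. Max-Plus Programs

**Definition 1.** A *max-plus program* is a directed acyclic graph with one output node. Each source holds an arbitrary real affine function of the input. Every other node has two inputs, with values $a$ and $a'$, and holds either $\max(a,a')$ or $\mu a+\mu'a'$ for constants $\mu,\mu'>0$. The *size* of the program is its number of nodes.

The graph and its constants may depend on the network in any way, and the cost of finding them is not counted. The DP of [1] is such a program, with sources $p_fu_f(x)$. The definition also allows other state spaces, tree-shaped recursions, and any pruning decided in advance.

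Some restriction on branching is necessary when preprocessing is free. Point location in hyperplane arrangements [18] would otherwise identify an optimal placement with polynomially many linear tests on $p$.

**Definition 2.** For a given network and library, consider the smallest max-plus program that outputs $E^\star(p)$ for every sorted $p$. Let $D_K(N,C)$ be the largest size of this program over all networks with $N$ users and cache size $C$, and all libraries with $K_f\le K$.

We will use the following estimate twice. A Euclidean ball of radius $R\sqrt k$ in $\mathbb R^k$ contains at most

$$
\big(\sqrt{2\pi e}\,(R+\tfrac12)\big)^k \tag{2}
$$

integer points. Indeed, the unit cubes centered at these points lie in a ball of radius $(R+\frac12)\sqrt k$, and the unit ball has volume at most $(2\pi e/k)^{k/2}$.

## III. Faster Optimal Caching Algorithms

### A. Stages, Windows and the Recursion

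Fix an order $f_1,f_2,\dots$ of the files and a *window* $W_t\subset\mathbb Z^N$ for each stage $t$. Starting from $\mathrm{OPT}_0(0)=0$, compute

$$
\mathrm{OPT}_t(s)=\max_x\big\{\mathrm{OPT}_{t-1}(s-x)+p_{f_t}u_{f_t}(x)\big\},\qquad s\in W_t. \tag{3}
$$

Unreachable states are omitted. Every path to the final state $C\mathbf 1$ is a feasible placement. Hence (3) solves (1) whenever the prefix loads $\sum_{i\le t}x_{f_i}$ of some full optimal placement all lie in their windows. Two orders allow small windows.

**Lemma 1.** Fix a full placement, and order the files uniformly at random. With probability at least $1/2$, for every $t$ the prefix load is within Euclidean distance $3\sqrt{NCK}$ of $(tC/F)\mathbf 1$.

*Proof.* See Appendix A. ∎

For the second order, list the files by size, and within each size by decreasing popularity. Append dummy files, which are never cached, until the list has length $2^h$ with $F<2^h\le2F$. Number the list from 0. Process the positions in the order obtained by reversing the $h$ binary digits of $0,1,\dots,2^h-1$.

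**Lemma 2.** For some full optimal placement, every coordinate of the $t$-th prefix load in this order is within $2hK^2(K+1)^N$ of $tC/2^h$, for all $t$.

*Proof.* Take a full optimal placement. Among the files of each size, reassign the vectors $x_f$ in decreasing order of utility, keeping equal vectors together. The loads do not change, and the objective does not decrease, by the rearrangement inequality. The list of vectors, including the dummies, now has at most $K(K+1)^N+1\le2K(K+1)^N$ constant runs.

The first $t$ processed positions form at most $h$ disjoint residue classes, one modulo $2^{h-i}$ for each term $2^i$ in the binary expansion of $t$. Such a class meets an interval $I$ in $|I|2^{i-h}$ positions, up to an error of one. Thus each run $I$ contributes $|I|t/2^h$ files to the prefix, up to an error of $h$. Each file contributes at most $K$ to a coordinate. Summing over the runs proves the claim. ∎

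### B. Complexity Analysis

**Theorem 1.** For every network and library, the following hold.

(a) An optimal placement can be found with probability at least $1/2$ using $O\big(F(15(K+1)\sqrt{CK})^N\big)$ table updates. A max-plus program larger than this by a factor $O(NF\log(K+1))$ outputs $E^\star(p)$ for all $p$.

(b) An optimal placement can be found deterministically using $O\big(F^2(9NK^2)^N(K+1)^{N^2+N}\big)$ table updates. A max-plus program of this size outputs $E^\star(p)$ for all sorted $p$.

*Proof.* Each state in (3) needs at most $(K+1)^N$ updates.

For (a), use the balls of Lemma 1 as windows. By (2), each has at most $(15\sqrt{CK})^N$ states. There are at most $(K+1)^{NF}$ placements. By a union bound, some list of $\lfloor NF\log(K+1)\rfloor+1$ orders contains a successful order for every full placement. The program takes the maximum of the corresponding recursions.

For (b), use the cubes of Lemma 2. Each has at most $(6hK^2)^N(K+1)^{N^2}$ states. Since $(h\ln2)^N\le N!\,2^h$, we have $(6h)^N\le2F(9N)^N$. ∎

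At most $K(K+1)^N$ distinct utilities $u_f(x)$ occur. Each can be evaluated in $O(N^2K^2)$ operations by the routine of [1].

## IV. Lower Bound for Max-Plus Programs

We first embed a linear system in a contact network. We then bound the number of its solutions that one node of a program can account for, and finally choose a system for which this number is small.

### A. Networks with Prescribed Optimal Placements

Fix integers $\ell\ge1$ and $q\ge3$, and put $r=q-1$ and $m=\ell r$. Given *labels* $y_1,\dots,y_n\in[r]^\ell$, let $V$ be the binary $m\times n$ matrix with rows indexed by $(c,a)\in[\ell]\times[r]$, whose column $V_f$ has a one in row $(c,a)$ exactly when $y_{f,c}=a$. For $b\in\mathbb Z^m$, define

$$
Z=\{z\in\{0,1\}^n:Vz=b\},\qquad h_Z(\gamma)=\max_{z\in Z}\langle\gamma,z\rangle .
$$

**Lemma 3.** Suppose that $N\ge\ell q$, the labels are distinct, each row of $V$ has at most $C/2$ ones, and $Z\ne\varnothing$. Then there are a network with $N$ users, cache size $C$, $qC$ files and $K_f=B_{i,j}=1$, and a sorted vector $p^*$, with the following property. If a max-plus program of size $s$ outputs $E^\star(p)$ for all sorted $p$ in some neighborhood of $p^*$, then a program of size at most $s+2$ with linear sources outputs $h_Z(\gamma)$ for all $\gamma\in\mathbb R^n$.

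*Proof.* See Appendix B. ∎

The network has $\ell$ communities of $q$ users, and each community stores one copy of each file. The popularity of file $f\in[n]$ leaves it two choices. Either user $y_{f,c}$ stores it in every community $c$, or user $y_{f,c}+1$ stores it in every community $c$. The capacity constraints then become $Vz=b$.

### B. Counting the Solutions Served by a Node

From now on, probabilities involving $z$ refer to a uniform $z\in\{0,1\}^n$.

**Definition 3.** The matrix $V$ is *$\beta$-spread* if

$$
\Pr\Big[\sum_{f\in A}w_fz_fV_f=b'\Big]\le\beta
$$

for every $A\subseteq[n]$ with $|A|\ge n/4$, all nonzero real weights $w_f$, and every $b'\in\mathbb R^m$.

**Lemma 4.** If $V$ is $\beta$-spread and a max-plus program of size $s$ with linear sources outputs $h_Z$ on $\mathbb R^n$, then

$$
\Pr[Vz=b]\le s\,\big(\beta^2+2^{1-n/4}\big).
$$

*Proof.* See Appendix C. ∎

### C. Choosing the Labels

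**Lemma 5.** Let $\ell$ exceed a sufficiently large absolute constant, and let $r\ge4$. Put

$$
L=2^\ell,\qquad n=\frac{rL}{32},\qquad \rho=m-\ell-48r,\qquad t=2\Big\lfloor\frac{L}{512\,\ell}\Big\rfloor .
$$

There are $n$ distinct labels and a vector $b$ such that

1. every row of $V$ has at most $L/2$ ones;
2. $V$ is $t^{-\rho/2}$-spread;
3. $\Pr[Vz=b]\ge\frac12L^{-m/2}$.

*Proof.* See Appendix D. ∎

### D. Main Result

**Theorem 2.** There is an absolute constant $\ell_0$ such that the following holds for every integer $\ell$ with $\ell_0\le\ell\le\min\{\log C,\,N/5\}$. There are a network with $N$ users, cache size $C$, at most $NC$ files and $K_f=B_{i,j}=1$, and a sorted vector $p^*$, such that every max-plus program that outputs $E^\star(p)$ for all sorted $p$ in some neighborhood of $p^*$ has size $s$ satisfying

$$
\log s\ \ge\ \tfrac12\ell N-2\ell^2-N(\log\ell+58). \tag{4}
$$

*Proof.* Take $q=\lfloor N/\ell\rfloor$, so that $r\ge4$ and $N-2\ell\le m\le N$. Choose the labels and $b$ by Lemma 5, and build the network of Lemma 3. Lemma 4 gives

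$$
\tfrac12L^{-m/2}\le(s+2)\big(t^{-\rho}+2^{1-n/4}\big).
$$

For large $\ell$, we have $2^{-n/4}=2^{-rL/128}\le2^{-r\ell^2}=L^{-m}\le t^{-\rho}$. The right-hand side is therefore at most $9s\,t^{-\rho}$. Also $t\ge L/(512\ell)$, $0<\rho\le m$ and $\rho\ell=\ell m-\ell^2-48m$. Hence

$$
\log s\ge\rho\ell-m\log(512\ell)-\tfrac12\ell m-5=\tfrac12\ell m-\ell^2-m(\log\ell+57)-5 .
$$

The bounds on $m$ now give (4). ∎

**Corollary 1.** Fix $K\ge1$.

(a) If $C\to\infty$ and $\log C=o(N)$, then $D_K(N,C)=C^{(1/2+o(1))N}$.

(b) For all sufficiently large $N$ and $C$ with $C\le2^{N^2}$,

$$
\log D_K(N,C)=\Theta\big(N\min\{N,\log C\}\big).
$$

*Proof.* A placement uses at most $NC$ files. By the rearrangement in Lemma 2, only the $NC$ most popular files of each size are needed. We may thus take $F\le KNC$ in Theorem 1, which gives both upper bounds.

For the lower bound in (a), put $\ell=\lfloor\log C\rfloor$ in (4). For (b), put $\ell=\lfloor\min\{\log C,N/8\}\rfloor$. The right-hand side of (4) is then at least $\ell N/8$ when $\ell$ is large. ∎

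For large $C\le2^{\sqrt N}$, the same bounds place $D_K(N,C)^{1/N}$ between $\Omega(\sqrt C/\log C)$ and $O(\sqrt C)$. The corresponding base in [1] is $CK+C+1$.

## V. Conclusions

For files of bounded size, the cost of the exact DP for mobility-aware caching can be reduced to roughly its square root. No max-plus program improves this exponent when $C\to\infty$ and $\log C=o(N)$, even with full knowledge of the network and arbitrarily accurate advance knowledge of the popularities. For $2^{\Omega(N)}\le C\le2^{N^2}$, the optimal size is $2^{\Theta(N^2)}$.

These results are asymptotic, and we have not optimized the constants. They concern exact optimization, since the hard networks are small perturbations of homogeneous ones and are easy to solve approximately. The constant in the exponent $\Theta(N^2)$ remains open, as does the optimal size when $K$ grows polynomially with $C$.

## Appendix

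### A. Proof of Lemma 1

The case $F=1$ is trivial. Let $F\ge2$, $k=\lfloor F/2\rfloor$, and

$$
\Delta_t=\sum_{i\le t}\big(x_{f_i}-\tfrac CF\mathbf 1\big).
$$

Since $\sum_f\|x_f\|^2\le NCK$, the variance formula for sampling without replacement gives $\mathbb E\|\Delta_k\|^2\le(k/F)NCK\le NCK/2$.

Given the first $t$ files, the next increment has mean $-\Delta_t/(F-t)$. Thus $\Delta_t/(F-t)$ is a martingale for $t\le k$. Doob's inequality, applied to its squared norm, yields

$$
\Pr\Big[\max_{t\le k}\|\Delta_t\|>3\sqrt{NCK}\Big]\le\frac{F^2}{(F-k)^2}\cdot\frac{\mathbb E\|\Delta_k\|^2}{9NCK}\le\frac29 .
$$

Since $\Delta_F=0$, the reversed order gives the same bound for $t>k$. The total failure probability is at most $4/9$. ∎

### B. Proof of Lemma 3

*1) Contact rates.* Take $T^d=1$. There are $\ell q$ main users $(c,a)\in[\ell]\times[q]$, where $c$ is the community. The other users have no contacts. Each of them stores the $C$ most popular files, which adds a linear function to $E^\star$ on sorted vectors. We consider only the main users until the last step.

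Define $\theta\in\mathbb Z^\ell$ by

$$
\langle\theta,y\rangle=y_1+\sum_{c=2}^{\ell}(2q)^{c-1}(y_c-y_1).
$$

This form is injective on $[q]^\ell$. Indeed, in the difference of two values, the coefficient of each power of $2q$ has absolute value below $2q$, so the lowest nonzero one cannot cancel. Moreover, $\langle\theta,y+\mathbf 1\rangle=\langle\theta,y\rangle+1$.

For small $\eta,\varepsilon>0$, put $\alpha_{(c,a)}=1+\eta a\theta_c>0$. For distinct main users, set

$$
\lambda_{i,j}=\varepsilon\alpha_i\alpha_j+\begin{cases}\ln2&\text{if $i$ and $j$ share a community,}\\0&\text{otherwise.}\end{cases}
$$

For a set $S$ of main users, write $\alpha(S)=\sum_{i\in S}\alpha_i$, and let $k_i(S)$ count the members of $S$ in the community of $i$. If $S$ stores a file, the expected number of main users that can obtain it is

$$
g(S)=\ell q-\sum_{i\notin S}2^{-k_i(S)}e^{-\varepsilon\alpha_i\alpha(S)} .
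$$

*2) Prices.* Let $\kappa=\varepsilon\ell(q-2)/2$, and give user $i$ the price $\pi_i=q/3+\kappa\alpha_i>0$. For a weight $\omega\in[0.9,1.1]$, we determine the maximizers of

$$
\Phi_\omega(S)=\omega g(S)-\sum_{i\in S}\pi_i .
$$

At $\varepsilon=0$, the $k$-th copy in a community raises $g$ by $(q-k+2)2^{-k}$. This is $(q+1)/2$ for $k=1$, and at most $q/4$ for $k\ge2$. The first copy therefore strictly increases $\Phi_\omega$, and each later copy strictly decreases it. For small $\varepsilon$, uniformly in $\omega$, every maximizer is thus a *transversal* $S(y)=\{(c,y_c):c\in[\ell]\}$ with $y\in[q]^\ell$.

Since $\alpha(S(y))=\ell+\eta\langle\theta,y\rangle$, we can list the transversals as $T_1,\dots,T_{q^\ell}$ in strictly increasing order of $\alpha$. For $y\in[r]^\ell$, the set $S(y+\mathbf 1)$ immediately follows $S(y)$. Let $\alpha_{\rm tot}=\sum_i\alpha_i$. For every transversal $T$,

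$$
g(T)=\tfrac12\ell(q+1)+\tfrac\varepsilon2\,\alpha(T)\big(\alpha_{\rm tot}-\alpha(T)\big)+O(\varepsilon^2).
$$

Consequently, as $\varepsilon\to0$,

$$
\omega_k:=\kappa\,\frac{\alpha(T_{k+1})-\alpha(T_k)}{g(T_{k+1})-g(T_k)}\ \longrightarrow\ \frac{\ell(q-2)}{\alpha_{\rm tot}-\alpha(T_k)-\alpha(T_{k+1})}.
$$

For small $\eta$, these limits are close to 1 and strictly increasing in $k$. Fix $\eta$, and then $\varepsilon$, so that

$$
\omega_0:=0.9<\omega_1<\dots<\omega_{q^\ell-1}<\omega_{q^\ell}:=1.1 .
$$

In particular, $g(T_{k+1})>g(T_k)$, and $\Phi_\omega(T_{k+1})-\Phi_\omega(T_k)$ has the sign of $\omega-\omega_k$. It follows that:

- for $\omega_{k-1}<\omega<\omega_k$, the only maximizer is $T_k$;
- for $\omega=\omega_k$ with $1\le k<q^\ell$, the maximizers are exactly $T_k$ and $T_{k+1}$.

*3) The library.* For each label $y_f$, create a *free file* with weight $\omega^*_f=\omega_k$, where $T_k=S(y_f)$. Its two maximizers are $S(y_f+z_f\mathbf 1)$ with $z_f\in\{0,1\}$. Under the choice $z$, the free files put the load

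$$
(V\mathbf 1)_{c,a}-(Vz)_{c,a}+(Vz)_{c,a-1} \tag{5}
$$

on user $(c,a)$, where entries with second index $0$ or $q$ are zero. This load is at most $C$. The loads depend only on $Vz$, and they determine $Vz$ by induction on $a$.

When $Vz=b$, every community has $qC-n$ unused slots. Split these slots into $qC-n$ transversals by repeatedly taking one slot from each community. For each resulting transversal $T_k$, create a *filler file* with weight in $(\omega_{k-1},\omega_k)$.

Every feasible placement $(S_f)$ satisfies

$$
\sum_f\omega_f^*g(S_f)\le\sum_f\max_S\Phi_{\omega^*_f}(S)+C\sum_i\pi_i .
$$

Equality holds exactly when every $S_f$ is a maximizer and every cache is full. By (5), these placements correspond exactly to the vectors $z\in Z$. As $Z\ne\varnothing$, they are all the optimal placements.

Let $p^*$ be $\omega^*$, normalized and listed in decreasing order. We continue to index the free files by $[n]$. The weight of a free file differs from that of every other file, so small changes to the free weights preserve the order.

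*4) Differentiating the program.* Replace each constant term $a_0$ in a source by $a_0\sum_fp_f$, and extend (1) to nonnegative vectors. The program and $E^\star$ are now both positively homogeneous. They therefore agree at $\omega^*+\tau\gamma$ for every $\gamma$ supported on the free files and all sufficiently small $\tau\ge0$.

Take the right derivative at $\tau=0$. As a function of $\gamma$, the derivative of the program is computed by the same graph, except that a max node whose inputs differ at $\omega^*$ keeps only the larger input. The derivative of $E^\star$ is a maximum over the placements that are optimal at $\omega^*$. It equals a linear function of $\gamma$ plus

$$
\max_{z\in Z}\sum_{f\in[n]}\gamma_f\delta_fz_f,\qquad \delta_f=\frac{g(S(y_f+\mathbf 1))-g(S(y_f))}{N}>0 .
$$

One new source and one sum node cancel the linear function. Substituting $\gamma_f/\delta_f$ for $\gamma_f$ in the sources gives $h_Z$. ∎

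### C. Proof of Lemma 4

Discard the nodes that do not feed the output. Assign a finite set $Q_v\subset\mathbb R^n$ to each node $v$. A source $\langle a,\gamma\rangle$ receives $\{a\}$, a max node receives the union of its input sets, and a sum node receives the Minkowski sum $\mu Q+\mu'Q'$. Then $v$ holds $\max_{x\in Q_v}\langle\gamma,x\rangle$.

The output set has the same support function as $Z$, and hence the same convex hull. It therefore lies in $\{x:Vx=b\}$. It also contains $Z$, because binary vectors are extreme points. The set of each input of a node, after positive scaling and translation, is contained in the set of that node. It follows that $x\mapsto Vx$ is constant on every $Q_v$.

Let $a_{v,f}$ and $a_{v,f}+w_{v,f}$ be the minimum and maximum of coordinate $f$ on $Q_v$, and let $A_v=\{f:w_{v,f}>0\}$. Say that $z$ *fits* $v$ if the corner

$$
x_v(z)=(a_{v,f}+w_{v,f}z_f)_{f\in[n]}
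$$

belongs to $Q_v$. Every $z\in Z$ fits the output. Fitting passes to inputs as follows.

- If $z$ fits a sum node, it fits both inputs. This is because a coordinate of a positively weighted sum is maximal, or minimal, only when both summands are. Also, $A_v$ is the union of the corresponding sets of the two inputs.
- If $z$ fits a max node $v$, then $x_v(z)\in Q_{v'}$ for some input $v'$. Its coordinates remain extreme in this subset. Hence $z$ fits $v'$, and $x_{v'}(z)=x_v(z)$.

If $|A_v|\le n/2$ at the output, then $|Z|\le2^{n/2}$ and the lemma holds. Otherwise, for each $z\in Z$, walk backward from the output. At a sum node, choose an input with the larger $|A_v|$. At a max node, choose an input as above. Stop at the first node $v'$ with $|A_{v'}|\le n/2$. Such a node exists because $A_v$ is empty at a source. There are two cases.

*Case 1: $|A_{v'}|\ge n/4$.* Since $z$ fits $v'$, the sum $\sum_{f\in A_{v'}}w_{v',f}z_fV_f$ has a value that depends only on $v'$. A uniform $z$ meets this condition with probability at most $\beta$. Given the coordinates in $A_{v'}$, the equation $Vz=b$ fixes the sum over the other coordinates, of which there are at least $n/2$. This has conditional probability at most $\beta$. Each node therefore accounts for at most $\beta^22^n$ vectors.

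*Case 2: $|A_{v'}|<n/4$.* The preceding node $v$ has $|A_v|>n/2$, so it is a max node. The identity $x_{v'}(z)=x_v(z)$ determines $z_f$ for every $f\in A_v\setminus A_{v'}$. There are more than $n/4$ such coordinates. Each of the at most $2s$ edges therefore accounts for at most $2^{n-n/4}$ vectors.

Adding the two cases proves the lemma. ∎

### D. Proof of Lemma 5

*1) A random column avoids a fixed subspace.* Let $H\subseteq\mathbb R^m$ have dimension at most $\rho$, and consider the column of a uniform label. It consists of $\ell$ independent blocks, each a uniform standard basis vector of $\mathbb R^r$.

Let $d_c$ be the dimension of the projection of $H$ onto the first $c$ blocks, with $d_0=0$. Given the earlier blocks, membership in $H$ confines block $c$ to an affine space of dimension $d_c-d_{c-1}$. Such a space contains at most $d_c-d_{c-1}+1$ standard basis vectors. Using $x\le e^{x-1}$, the column lies in $H$ with probability at most

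$$
\prod_{c=1}^\ell\frac{d_c-d_{c-1}+1}{r}\le\exp\Big(\frac{\rho+\ell-m}{r}\Big)=e^{-48}.
$$

*2) Sampling the labels.* Draw $2n$ independent uniform labels. For large $\ell$, we have $m\le n/16$. If some $n/8$ columns have rank below $\rho$, then there are disjoint index sets $I,J$ with $|I|<\rho$ and $|J|=n/16$ such that the columns in $J$ lie in the span of those in $I$. By step 1 and a union bound, this has probability at most $3^{2n}e^{-3n}<1/2$.

Delete a label if it equals another sampled label, or if, in some coordinate, it agrees with at least $L/2$ other sampled labels. A given label is deleted with probability at most

$$
\frac{2n}{r^\ell}+\ell\binom{2n}{L/2}r^{-L/2}\le\frac{2^\ell}{16\cdot4^{\ell-1}}+\ell\Big(\frac e8\Big)^{L/2}\le\frac18 .
$$

By Markov's inequality, more than $n$ labels are deleted with probability at most $1/4$. We can therefore keep $n$ distinct labels such that property 1 holds and every $n/8$ columns have rank at least $\rho$.

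*3) Property 2.* Let $|A|\ge n/4$, and put $v_f=w_fV_f$ with $w_f\ne0$. Since $t\rho\le n/8$, we can successively remove from $A$ disjoint sets $I_1,\dots,I_t$, each indexing $\rho$ linearly independent vectors $v_f$. We now follow the Fourier argument of [17].

Let $\xi$ be a centered Gaussian vector with independent coordinates of variance $\tau$. For any finitely supported random vector $X$ independent of $\xi$,

$$
\mathbb E\,e^{\mathrm i\langle\xi,X\rangle}=\mathbb E\,e^{-\tau\|X\|^2/2}\longrightarrow\Pr[X=0]\qquad(\tau\to\infty). \tag{6}
$$

Take $X=\sum_{f\in A}z_fv_f-b'$. Its characteristic function has modulus $\prod_{f\in A}|\cos(\langle\xi,v_f\rangle/2)|$. As $t$ is even, Hölder's inequality gives

$$
\Pr[X=0]\le\limsup_{\tau\to\infty}\prod_{k=1}^t\Big(\mathbb E\prod_{f\in I_k}\cos^t\frac{\langle\xi,v_f\rangle}2\Big)^{1/t}.
$$

The inner product of cosines is the characteristic function of $\frac12\sum_{f\in I_k}R_fv_f$, where the $R_f$ are independent sums of $t$ uniform signs. By linear independence, this vector is zero only when every $R_f$ is zero. By (6), each inner expectation tends to

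$$
\Big(2^{-t}\binom t{t/2}\Big)^\rho\le t^{-\rho/2}.
$$

This proves property 2.

*4) Property 3.* We have $\mathbb E\|Vz-\mathbb EVz\|^2=n\ell/4=mL/128$. With probability at least $1/2$, the vector $Vz$ is therefore within distance $\sqrt{mL}/8$ of its mean. By (2), this ball contains at most $L^{m/2}$ integer points when $L$ is large. One of them has probability at least $\frac12L^{-m/2}$, and we take it as $b$. ∎

## References

[1] R. Wang, J. Zhang, S. H. Song, and K. B. Letaief, "Mobility-aware caching in D2D networks," arXiv:1606.05282, 2016.

[2] K. Shanmugam, N. Golrezaei, A. G. Dimakis, A. F. Molisch, and G. Caire, "FemtoCaching: Wireless content delivery through distributed caching helpers," *IEEE Trans. Inf. Theory*, vol. 59, no. 12, 2013.

[3] R. Wang, J. Zhang, S. H. Song, and K. B. Letaief, "Exploiting mobility in cache-assisted D2D networks: Performance analysis and optimization," arXiv:1806.04069, 2018.

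[4] J. Song and W. Choi, "Mobility-aware content placement for device-to-device caching systems," arXiv:2001.00442, 2020.

[5] R. Ganian, F. Mc Inerney, and D. Tsigkari, "Parameterized complexity of caching in networks," in *Proc. AAAI*, 2025; arXiv:2412.16585.

[6] F. Eisenbrand, C. Hunkenschröder, and K.-M. Klein, "Faster algorithms for integer programs with block structure," in *Proc. ICALP*, 2018.

[7] L. Chen, Y. Mao, and G. Zhang, "Bounded integer programming in almost $N^{2d}$ time," arXiv:2610.25955, 2026.

[8] M. Bonamy, Ł. Kowalik, M. Pilipczuk, A. Socała, and M. Wrochna, "Tight lower bounds for the complexity of multicoloring," arXiv:1607.03432, 2016.

[9] K. Bringmann, A. Dürr, and K. Węgrzycki, "Tight (S)ETH-based lower bounds for pseudopolynomial algorithms for bin packing and multi-machine scheduling," arXiv:2603.12999, 2026.

[10] MIT Hardness Group *et al.*, "ETH is dead, long live SH," arXiv:2611.02650, 2026.

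[11] M. Jerrum and M. Snir, "Some exact complexity results for straight-line computations over semirings," *J. ACM*, vol. 29, no. 3, 1982.

[12] S. Jukna, *Tropical Circuit Complexity: Limits of Pure Dynamic Programming*. Springer, 2023.

[13] P. Hrubeš and A. Yehudayoff, "Shadows of Newton polytopes," in *Proc. CCC*, 2021.

[14] C. Hertrich and G. Loho, "Neural networks and (virtual) extended formulations," preprint, 2024.

[15] K. Bringmann and A. Cassis, "Faster 0-1-knapsack via near-convex min-plus-convolution," in *Proc. ESA*, 2023.

[16] Q. He and Z. Xu, "Simple and faster algorithms for knapsack," in *Proc. SOSA*, 2024.

[17] A. Ferber, V. Jain, and Y. Zhao, "On the number of Hadamard matrices via anti-concentration," *Combin. Probab. Comput.*, vol. 31, 2022.

[18] S. Meiser, "Point location in arrangements of hyperplanes," *Inf. Comput.*, vol. 106, no. 2, 1993.
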